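# Near-Optimal Hardness of Auditing Convex Classifiers Over Homogeneous Halfspaces Under Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Juba proved that agnostic learning, positive-reliable learning and fairness auditing of homogeneous halfspaces are hard under Gaussian marginals, assuming the hardness of Learning With Errors (LWE). Their labels come from a noisy, rapidly oscillating rule. We ask how much of this hardness remains when the rule is deterministic and accepts a convex set. Under the same assumption, all three problems remain hard at additive error $1/\log^{2+c}d$, and auditing still has no $1/\mathrm{poly}(d)$ multiplicative approximation. For the underlying task of telling a fair rule from an $\epsilon$-unfair one, the exponent $2$ is optimal: up to $\mathrm{poly}(d)$ factors, this task takes time $\exp(\epsilon^{-1/2\pm o(1)})$. In contrast, auditing a convex rule over *general* halfspaces has a logarithmic-factor approximation in polynomial time. On convex rules, homogeneous subgroups are therefore the harder ones to audit.

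## 1 Introduction

A halfspace is a set $\{x\in\mathbb R^d:\langle u,x\rangle>t\}$ with $u\in\mathbb S^{d-1}$, and it is *homogeneous* if $t=0$. We are given examples $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y\in\{\pm1\}$, and we look for a halfspace on which the labels are biased. We call $f(x)=\Pr\{y=1\mid x\}$ the *rule*. Huang and Juba [HJ26] showed that the search is intractable for arbitrary rules, even over homogeneous halfspaces.

In an audit, however, the rule is a classifier that somebody has deployed, and it usually has structure. We call a rule *convex* if it is the indicator of a convex set. Examples are rules that require a list of linear tests to be passed and rules that threshold a convex risk score. The rule in [HJ26] is far from convex: it accepts a union of many thin parallel slabs, with label noise.

### 1.1 Learning and Auditing With Homogeneous Halfspaces

Define the *bias* of a direction, and the statistical parity *unfairness* [KNRW18] of a halfspace, by
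$$F_f(u)=\mathbb E[f(x)\,\mathrm{sgn}\langle u,x\rangle],\qquad \mathrm{unf}_f(u,t)=\big|\mathbb E[(f(x)-\mathbb Ef)\,\mathbf 1\{\langle u,x\rangle>t\}]\big|.$$
The three objectives of [HJ26] are all functions of the bias:
$$\Pr\{y\ne\mathrm{sgn}\langle u,x\rangle\}=\tfrac12-F_f(u),\quad \Pr\{y=1\mid\langle u,x\rangle>0\}=\mathbb Ef+F_f(u),\quad \mathrm{unf}_f(u,0)=\tfrac12|F_f(u)|.\tag{1}$$

**Problem 1 (Learning and Auditing).** *Agnostic learning* minimizes the first quantity in (1), *positive-reliable learning* maximizes the second, and *auditing* maximizes the third. A $(1,\epsilon)$-approximation outputs a direction whose value is within $\epsilon$ of the optimum, with probability $9/10$. For auditing, an $(\alpha,\epsilon)$-approximation must reach $\alpha\cdot\mathrm{opt}-\epsilon$.

**Problem 2 (Fairness Testing).** Decide, with probability $2/3$, whether $\mathrm{unf}_f(u,0)=0$ for every $u$ or $\mathrm{unf}_f(u,0)\ge\epsilon$ for some $u$.

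**Prior Work on Problems 1 and 2:** For arbitrary rules, [HJ26] rules out polynomial time for Problem 2 at $\epsilon=1/\log^{1/2+c}d$. The same instances give hardness for Problem 1, including $1/\mathrm{poly}(d)$-approximate auditing. The reduction builds on [DKR23, HHJ24]. The best proper agnostic learner that we know of takes time $d^{O(1/\epsilon^2)}+(1/\epsilon)^{O(1/\epsilon^{2.5})}$ [TV26]. Learning a convex rule outright is no shortcut, since it needs $2^{\Omega(\sqrt d)}$ examples [KOS08]. We know of no earlier hardness result for either problem on convex rules.

### 1.2 Auditing With General Halfspaces

**Problem 3 (General Auditing).** Output $(v,t)$ such that $\mathrm{unf}_f(v,t)\ge\alpha\sup_{u,t'}\mathrm{unf}_f(u,t')-\epsilon$ with probability $9/10$.

**Prior Work on Problem 3:** Hsu, Huang and Juba [HHJ24] ruled out $1/\mathrm{poly}(d)$-approximation for arbitrary rules, assuming LWE. The question of how much harder general halfspaces are than homogeneous ones is raised in [HJ26]. The first two moments have been used to learn [Vem10], weakly learn [DS21] and detect [DNS23] convex sets in Gaussian space.

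### 1.3 Our Results

Our lower bounds use the same sub-exponential LWE assumption as [HJ26] (Assumption 7).

**Theorem 4 (Hardness on Convex Rules).** Under Assumption 7, the following hold for all constants $a,c>0$, even if the rule is promised to be convex.

1. None of the three tasks in Problem 1 has a $\mathrm{poly}(d)$-time $(1,1/\log^{2+c}d)$-approximation.
2. Auditing has no $\mathrm{poly}(d)$-time $(d^{-a},d^{-2a})$-approximation.

The multiplicative theorem of [HJ26] thus survives in full, while the additive exponent moves from $1/2$ to $2$. For the testing problem, from which these bounds are derived, that loss is unavoidable.

**Theorem 5 (Threshold for Fairness Testing).** On convex rules, Problem 2 can be solved in time
$$\mathrm{poly}(d)\cdot\exp\!\big(O(\epsilon^{-1/2}\log^8(1/\epsilon))\big).$$
Under Assumption 7, for $d^{-2}\le\epsilon=o(1)$, it cannot be solved in time $\exp(O(\epsilon^{-\alpha}))$ for any constant $\alpha<1/2$. In particular, it takes polynomial time at $\epsilon=1/\log^{2-c}d$ and super-polynomial time at $\epsilon=1/\log^{2+c}d$.

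The multiplicative theorem of [HHJ24] for general halfspaces does not survive.

**Theorem 6 (General Auditing Is Easy).** On convex rules, for all sufficiently small $\epsilon$, Problem 3 can be solved with $\alpha=1/(24\log(1/\epsilon))$ in time $\mathrm{poly}(d/\epsilon)$.

With $\epsilon=d^{-2a}$, Theorems 4 and 6 separate the two classes of subgroups. General halfspaces can be audited within a factor $O(\log d)$, while homogeneous halfspaces cannot be audited within $d^a$.

### 1.4 Our Techniques

**Lower bound.** We put the periodic LWE signal on the boundary of a ball in $\mathbb R^n$, as a ripple of frequency $\omega\approx\sqrt n$. Convexity lets the ripple change the squared radius by $\omega^{-2}$, and the squared radius of a Gaussian point has density about $n^{-1/2}$. As in [HJ26], a half-line picks up a $1/\omega$ fraction of a wave. The resulting bias is about $n^{-1/2}\omega^{-3}\approx n^{-2}$.

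The obstacle is that LWE samples carry independent noise, whereas a convex rule is deterministic. We realize the noise as one fixed function of $x$. It is smooth enough to preserve convexity, yet its values at exponentially many random points are nearly independent.

**Upper bound.** We show that none of the three factors above can be improved. Let $k\approx\epsilon^{-1/2}$. After conditioning on $O(k)$ directions, the rule has total curvature about $k^{-1/2}$ in every other direction.

If this curvature is spread out, then log-concavity forces the first $k$ moments to determine the bias up to about $k^{-1/2}\cdot k^{-3/2}$. An unfair rule then has a visibly asymmetric moment. If the curvature is concentrated, some moment of more than logarithmic degree is large. A random contraction of that moment tensor then recovers a constant fraction of the unfair direction, and we repeat.

Reducing the dimension of a convex concept through its covariance is due to Vempala [Vem10]. Growing a subspace by conditioning on grid cells appears in [DIKZ25], and random contractions are a standard tool in tensor decomposition [BKS15, MSS16]. The main new ingredient is Proposition 16.

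## 2 Preliminaries

**Notations:** Logarithms are natural. We write $\phi,\Phi$ for the standard normal density and distribution function, and $h_j$ for the orthonormal Hermite polynomials. Unmarked expectations are Gaussian, and $\mathrm{sgn}(0)=0$. Algorithms use real arithmetic. We assume that $\epsilon$ is below a small constant and put
$$L=\log(1/\epsilon),\qquad R=2\sqrt L,\qquad\text{so that } 2\Phi(-R)\le\epsilon^2 .$$

For $g:\mathbb R^n\to[0,1]$, the Hermite tensor $T_j(g)$ is the symmetric tensor with $T_j(g)(v,\dots,v)=\mathbb E[g(x)h_j(\langle v,x\rangle)]$ for unit $v$. It satisfies $\|T_j(g)\|_F\le1$. Each entry is the correlation of $g$ with a polynomial of second moment at most $1$.

**Learning With Errors:** In LWE one must distinguish pairs $(a,\langle a,\mathbf s\rangle+e \bmod q)$ from uniform pairs. Here $a$ and the fixed secret $\mathbf s$ are uniform in $\mathbb Z_q^n$, and $e$ is discrete Gaussian noise.

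**Assumption 7 (Sub-exponential LWE).** Let $C$ be a sufficiently large constant. For all constants $\beta\in(0,1)$ and $\kappa\in\mathbb N$, LWE with $q\le n^\kappa$ and noise width $C\sqrt n$ cannot be solved with $2^{O(n^\beta)}$ samples and time and advantage $2^{-O(n^\beta)}$.

The next lemma is Proposition 2.4 of [DKR23], in the normalization of [HJ26], with its sparsity parameter set to $\Theta(n)$.

**Lemma 8 (Continuous LWE).** Suppose Assumption 7 holds. Fix $\beta\in(0,1)$ and let $\sigma=n^{-3}$. For some $\omega=\Theta(\sqrt{n\log n})$, no algorithm with $2^{O(n^\beta)}$ samples and time distinguishes with constant advantage between the following distributions of $(x,y')$, where $x\sim\mathcal N(0,I_n)$.

- **Alternative hypothesis:** $y'=\langle\mathbf s,x\rangle+\sigma\xi \bmod 2\pi/\omega$, for a fixed uniformly random $\mathbf s\in\mathbb S^{n-1}$ and fresh $\xi\sim\mathcal N(0,1)$.
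- **Null hypothesis:** $y'$ is uniform on $[0,2\pi/\omega)$ and independent of $x$.

**Log-concavity:** For a log-concave $f$ with values in $[0,1]$ and $\mathbb Ef>0$, let $\mu_f$ be the probability measure with density $f/\mathbb Ef$ relative to the Gaussian.

**Fact 9 ([Pré73, BL76]).** Integrating out variables preserves log-concavity. Moreover, $\mathrm{Var}_{\mu_f}(g)\le\mathbb E_{\mu_f}\|\nabla g\|^2$ for every Lipschitz $g$.

For a log-concave $m:\mathbb R\to[0,1]$, define its *deficit* $\delta(m)=1-\mathrm{Var}_{\mu_m}(s)\ge0$ and its *weighted deficit*
$$\Delta(m)=\mathbb E[m]\,\delta(m)=\mathbb E[m(s)(1-s^2)]+\frac{\mathbb E[m(s)s]^2}{\mathbb Em}.\tag{2}$$
We set $\Delta(m)=0$ if $\mathbb Em=0$. The following standard consequence of Stein's method is proved in the appendix.

**Lemma 10.** If $\mu_m$ has mean $b$, then $|\mu_m\{s>t\}-\Phi(b-t)|\le\delta(m)$ for every $t$.

## 3 Existence of an Unfair Convex Rule in the Alternative Hypothesis

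Let $G$ be a $2\times\dots\times2$ tensor of order $n$ with independent standard normal entries, and let $e(t)=(\cos t,\sin t)$. Define
$$Z(x)=\langle G,e(x_1)\otimes\dots\otimes e(x_n)\rangle,\qquad \zeta(x)=\frac{Z(x)-Z(-x)}{\sqrt2}.$$
Call $\zeta$ *tame* if it and all its partial derivatives of orders one and two are bounded by $n$ in absolute value on $\mathbb R^n$. For $\mathbf s\in\mathbb S^{n-1}$ and a phase $\vartheta\in\{0,\pi/2\}$, let
$$K_\vartheta=\Big\{x\in\mathbb R^n:\ \|x\|^2-\omega^{-2}\sin\big(\omega(\langle\mathbf s,x\rangle+\sigma\zeta(x))+\vartheta\big)\le n\Big\}.$$

**Proposition 11 (Rippled Balls).** If $\zeta$ is tame and $n$ is large, then both sets are convex, $K_{\pi/2}=-K_{\pi/2}$, and
$$F_{\mathbf 1_{K_0}}(\mathbf s)=\Theta(n^{-1/2}\omega^{-3})=\Theta(n^{-2}\log^{-3/2}n).$$

*Proof.* Let $A(x)=\langle\mathbf s,x\rangle+\sigma\zeta(x)$. The Hessian of $\omega^{-2}\sin(\omega A+\vartheta)$ has operator norm at most
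$$\|\nabla A\|^2+\omega^{-1}\|\nabla^2A\|\le(1+\sigma n^{3/2})^2+\sigma n^2/\omega<2.$$
The Hessian of $\|x\|^2$ is $2I$, so $K_\vartheta$ is a sublevel set of a convex function. Since $A$ is odd, $\cos(\omega A)$ is even, and $K_{\pi/2}$ is symmetric.

Deleting $\zeta$ from the definition of $K_0$ changes the defining function by at most $\sigma n/\omega$. Given $t=\langle\mathbf s,x\rangle$, the variable $\|x\|^2-t^2$ is $\chi^2_{n-1}$, with density $O(n^{-1/2})$. So the deletion changes the bias by $O(\sigma\sqrt n/\omega)=o(n^{-1/2}\omega^{-3})$, and we may take $\zeta=0$.

Let $H$ be the distribution function of $\chi^2_{n-1}$. We have $H'(n)=\Theta(n^{-1/2})$. Also, $H',H'',H'''$ are $O(n^{-1/2})$ uniformly, because the derivative of the $\chi^2_j$ density is half the difference of the $\chi^2_{j-2}$ and $\chi^2_j$ densities. With $w(t)=H'(n-t^2)\phi(t)$,
$$\begin{aligned}
F_{\mathbf 1_{K_0}}(\mathbf s)&=\int_0^\infty\big[H(n-t^2+\omega^{-2}\sin\omega t)-H(n-t^2-\omega^{-2}\sin\omega t)\big]\phi(t)\,dt\\
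&\overset{(i)}=2\omega^{-2}\int_0^\infty w(t)\sin(\omega t)\,dt+O(n^{-1/2}\omega^{-4})\\
&\overset{(ii)}=2\omega^{-3}w(0)+O(n^{-1/2}\omega^{-4}).
\end{aligned}$$
Here (i) is Taylor's theorem, and (ii) follows from two integrations by parts and $\int|w''|=O(n^{-1/2})$. Finally, $w(0)=\Theta(n^{-1/2})$. ∎

The next lemma shows that $\zeta$ is tame and that it can stand in for independent noise.

**Lemma 12 (Smooth Noise).** For large $n$, the function $\zeta$ is tame with probability at least $1-e^{-n}$. If $x^{(1)},\dots,x^{(N)}$ are independent Gaussian points, then $(x^{(i)},\zeta(x^{(i)}))_{i\le N}$ is within total variation distance $O(N\cdot0.72^n)$ of $(x^{(i)},\xi_i)_{i\le N}$, where the $\xi_i$ are independent standard normals.

*Proof.* Let $M$ be the maximum of $|\langle G,a_1\otimes\dots\otimes a_n\rangle|$ over unit vectors $a_l\in\mathbb R^2$. Take a $1/(2n)$-net of the circle with at most $13n$ points. Replacing the $a_l$ by net points one at a time changes the value by at most $M/2$ in total. So $M$ is at most twice the maximum over the net, and
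$$\Pr\{M>2n/3\}\le2(13n)^ne^{-n^2/18}\le e^{-n}.$$
All derivatives of $e(t)$ are unit vectors. Hence $\zeta$ and all its partial derivatives are bounded by $\sqrt2M$, which proves the first claim.

Given the points, the values of $\zeta$ form a centered Gaussian vector with covariance
$$\Sigma_{ij}=\prod_{l}\cos(x^{(i)}_l-x^{(j)}_l)-\prod_l\cos(x^{(i)}_l+x^{(j)}_l).$$
A centered normal $X$ with variance at least $2$ has $\mathbb E\cos^2X\le(1+e^{-4})/2<0.51$. Therefore $\mathbb E\|\Sigma-I\|_F^2\le4N^2\,0.51^n$. The second claim follows because the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$ is $O(\|\Sigma-I\|_F)$. ∎

## 4 Hardness of Identifying Homogeneous Halfspaces Under Convex Rules

As in [HJ26], we first prove indistinguishability and then derive inapproximability. In our version, both hypotheses satisfy the convexity promise.

**Theorem 13 (Indistinguishability of Convex Rules).** Suppose Assumption 7 holds. Let $\alpha\in(0,1/2)$ be a constant and $d^{-2}\le\epsilon=o(1)$. No algorithm running in time $\exp(O(\epsilon^{-\alpha}))$ distinguishes the following cases with probability $2/3$.

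- **Alternative Hypothesis:** $f$ is a convex rule and $\mathrm{unf}_f(u,0)\ge\epsilon$ for some $u$.
- **Null Hypothesis:** $f$ is the indicator of an origin-symmetric convex set, so $F_f\equiv0$.

*Proof.* Fix $\alpha'\in(\alpha,1/2)$ and let $n=\lceil\epsilon^{-\alpha'}\rceil\le d$. A tester as in the statement uses time and samples $N\le2^{O(n^\beta)}$, where $\beta=\alpha/\alpha'<1$.

Given an instance of Lemma 8, choose $\vartheta\in\{0,\pi/2\}$ uniformly. Label each sample $(x,y')$ by
$$y=+1\iff\|x\|^2-\omega^{-2}\sin(\omega y'+\vartheta)\le n,$$
and pad $x$ with $d-n$ fresh Gaussian coordinates. Run the tester. Answer "alternative" if it says "unfair" and $\vartheta=0$, or if it says "fair" and $\vartheta=\pi/2$.

**For the null hypothesis of Lemma 8,** $\omega y'+\vartheta$ is uniform modulo $2\pi$. The tester's input is independent of $\vartheta$, so we answer "alternative" with probability exactly $1/2$.

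**For the alternative hypothesis of Lemma 8,** Lemma 12 shows that the tester's input is $o(1)$-close to a sample labeled by $K_\vartheta\times\mathbb R^{d-n}$, for a random tame $\zeta$. The reduction never has to construct $\zeta$. By Proposition 11, this rule is convex, and it is symmetric when $\vartheta=\pi/2$. When $\vartheta=0$, it has a homogeneous subgroup with unfairness $\Omega(n^{-2}\log^{-3/2}n)\ge\epsilon$. So we answer "alternative" with probability at least $2/3-o(1)$.

This contradicts Lemma 8. ∎

Theorem 13 is the lower bound in Theorem 5.

**Corollary 14 (Theorem 4).** Under Assumption 7, both statements of Theorem 4 hold.

*Proof.* Let $\epsilon=2/\log^{2+c}d$, and choose $\alpha<1/2$ with $(2+c)\alpha>1$. Then $\mathrm{poly}(d)\le\exp(O(\epsilon^{-\alpha}))$.

Under the alternative hypothesis of Theorem 13, $\sup_uF_f(u)\ge2\epsilon$, since $F_f$ is odd. By (1), a $(1,\epsilon/2)$-approximation for any of the three tasks returns $v$ with $|F_f(v)|\ge\epsilon$. A $(d^{-a},d^{-2a})$-approximate auditor returns $v$ with $|F_f(v)|\ge d^{-2a}$, for large $d$. Under the null hypothesis, $F_f(v)=0$. Estimating $F_f(v)$ from $\mathrm{poly}(d)$ fresh examples therefore distinguishes the two cases. ∎

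## 5 A Matching Fairness Tester

**Theorem 15 (Testing Log-Concave Rules).** Let $f:\mathbb R^d\to[0,1]$ be log-concave. In time $\mathrm{poly}(d)\exp(O(\epsilon^{-1/2}L^8))$, one can distinguish with probability $2/3$ between the case that $f$ is even and the case that $\sup_uF_f(u)\ge2\epsilon$.

This gives the upper bound in Theorem 5, because an exactly fair convex rule is even almost everywhere (Lemma 19). Throughout this section,
$$k=\lceil\epsilon^{-1/2}L^6\rceil,\qquad k_0=\lceil100L\rceil,\qquad\tau=\epsilon^{20}.$$

### 5.1 Tails of Log-Concave Functions With a Spectral Gap

The first $k$ Hermite coefficients of a bounded function determine its Gaussian tail integrals only up to about $k^{-1/2}$. Log-concavity and a gap in the spectrum reduce this to about $k^{-3/2}$ times the weighted deficit.

**Proposition 16 (Tail Comparison).** Let $m_1,m_2:\mathbb R\to[0,1]$ be log-concave, and let $P$ be a polynomial of degree at most $k_0$. Suppose that $|\mathbb E[(m_i-P)h_j]|\le\tau$ for $i=1,2$ and all $j\le k$. Then for every $t$,
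$$\big|\mathbb E[(m_1(s)-m_2(s))\,\mathrm{sgn}(s-t)]\big|\le O(L^{10}k^{-3/2})\big(\Delta(m_1)+\Delta(m_2)\big)+O(\epsilon^2).$$

*Proof.* Since $|\mathbb E(m_1-m_2)|\le2\tau$, we may replace $\mathrm{sgn}(s-t)$ by $\mathbf 1\{s>t\}$.

**Step 1: smoothing.** Let $\nu^2=40L/k$ and $\rho=\sqrt{1-\nu^2}$, so that $\rho^k\le\tau$. Write $s=\rho r+\nu\xi$ with $r,\xi$ independent standard normals, and put
$$q_i(r)=\mathbb E_\xi\, m_i(\rho r+\nu\xi),\qquad Q(r)=\mathbb E_\xi\,P(\rho r+\nu\xi).$$
Each $q_i$ is smooth and log-concave, and $Q$ is a polynomial of degree at most $k_0$.

Smoothing multiplies the $j$th Hermite coefficient by $\rho^j$. We have $h_j'=\sqrt j\,h_{j-1}$, and Cramér's inequality gives $|h_j(r)|\le2e^{r^2/4}$. Hence, for $l\le2$ and $|r|\le R+1$,
$$|q_i^{(l)}(r)-Q^{(l)}(r)|\le2e^{r^2/4}\Big(\sum_{j\le k}(j+1)\tau+\sum_{j>k}j\rho^j\Big)\le\epsilon^{16}.\tag{3}$$

**Step 2: the curvature cannot concentrate.** Fix $i$ and drop the index. Let $\psi=-q'/q$, which is nondecreasing. We claim that if $|r|\le R$ and $q(r)\ge\epsilon^3$, then
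$$\phi(r)q(r)\psi'(r)\le O(k_0^8)\,\Delta(m)+\epsilon^2.\tag{4}$$

Since $q$ is unimodal, $q\le q(r)$ on one of $[r-1,r]$ and $[r,r+1]$. By (3), $|Q|\le2q(r)$ on that interval. Markov's inequality for polynomials then gives $|Q^{(l)}(r)|\le2(2k_0^2)^lq(r)$ for all $l$. Let $\ell=1/(40k_0^2)$. By Taylor expansion and (3), $q$ stays within a factor $2$ of $q(r)$ on $[r-2\ell,r+2\ell]$. Likewise, $\phi$ stays within a factor $2$ of $\phi(r)$ there.

Let $J=[r-\ell,r+\ell]$ and $\kappa=\int_J\psi'$. The polynomial $W=Q'^2-QQ''$ has degree at most $2k_0$. By (3) and $|q'|,|q''|=O(k)$, it differs from $q^2\psi'\ge0$ by $O(\epsilon^{15})$ on $J$. Nikolskii's inequality states that $\max_J|W|\le O(k_0^2/\ell)\int_J|W|$. Dividing by $q(r)$, we get
$$q(r)\psi'(r)\le O(k_0^4)\,q(r)\kappa+\epsilon^2.\tag{5}$$

It remains to bound $\kappa$. Let $A_-$ and $A_+$ be the integrals of $q\phi$ to the left and to the right of $J$. Both are at least $\ell q(r)\phi(r)/4$, while $\int_Jq\phi\le8\ell q(r)\phi(r)$. Hence $\max(A_-,A_+)\ge\mathbb Eq/34$. Integration by parts shows that $\delta(q)$ is the covariance of $\psi(r_1)$ and $r_1$ for $r_1\sim\mu_q$. So, with $r_1,r_2$ independent draws from $\mu_q$,
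$$\Delta(q)=\frac{\mathbb Eq}2\,\mathbb E\big[(\psi(r_1)-\psi(r_2))(r_1-r_2)\big]\ge2\ell\kappa\,\frac{A_-A_+}{\mathbb Eq}\ge\frac{\ell^2\kappa\,q(r)\phi(r)}{68}.$$
By (2), $\Delta(q)=\rho^2\Delta(m)$. Together with (5), this proves (4).

**Step 3: undoing the smoothing.** Let $z=(t-\rho r)/\nu$ and $p_i(r)=\mathbb E_\xi[m_i(\rho r+\nu\xi)\mathbf 1\{\xi>z\}]$. It suffices to bound $\mathbb E_r|p_1-p_2|$. Three kinds of $r$ contribute $O(\epsilon^2)$ in total:

- Those with $|r|>R$ have probability at most $\epsilon^2$.
- If $|z|>R$, then either both $p_i$ are within $\epsilon^2$ of $0$, or each $p_i$ is within $\epsilon^2$ of $q_i$. In the latter case (3) applies.
- If $\min_iq_i(r)<\epsilon^3$, then both $p_i$ are $O(\epsilon^3)$, by (3).

The remaining $r$ lie in an interval of length $2R\nu/\rho$. Fix such an $r$, and weight the Gaussian law of $\xi$ by the log-concave function $m_i(\rho r+\nu\xi)$. Differentiating $q_i$ shows that this law has mean $b_i=(\nu/\rho)q_i'/q_i$ and deficit $(\nu/\rho)^2\psi_i'$. By Lemma 10,
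$$|p_i-q_i\Phi(b_i-z)|\le(\nu/\rho)^2q_i\psi_i'.$$
By (3), $|q_1-q_2|+|b_1-b_2|=O(\epsilon^{10})$. Integrating against $\phi(r)$ and using (4), these $r$ contribute
$$O(R\nu^3k_0^8)\big(\Delta(m_1)+\Delta(m_2)\big)+O(\epsilon^2).$$
Finally, $R\nu^3k_0^8=O(L^{10}k^{-3/2})$. ∎

### 5.2 The Tester

We need two more tools, both proved in the appendix.

**Lemma 17 (Dimension Reduction).** Let $f:\mathbb R^d\to[0,1]$ be log-concave. Let $U$ be a subspace such that $|\mathbb E[f\langle v,x\rangle]|$ and $|\mathbb E[f(1-\langle v,x\rangle^2)]|$ are at most $\epsilon^{12}$ for every unit $v\perp U$. Let $u=u_U+\theta v$ be a unit vector, with $u_U\in U$ and $v\perp U$ a unit vector. Then, for an independent $\xi\sim\mathcal N(0,1)$,
$$\big|F_f(u)-\mathbb E[f(x)\,\mathrm{sgn}(\langle u_U,x\rangle+\theta\xi)]\big|=O(\epsilon^2).$$

**Lemma 18 (Random Contraction).** Let $T$ be a symmetric tensor of order $j>k_0$ with $\|T\|_F\le2$, and suppose $|T(v,\dots,v)|\ge\tau/2$ for a unit vector $v$. Let $w=T(g_1,\dots,g_{j-1},\cdot)$, where the $g_l$ are independent standard Gaussian vectors. Then $\langle w,v\rangle^2>\|w\|^2/4$ with probability at least $\tau^42^{-O(j)}$.

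*Proof of Theorem 15.* **Reducing the dimension.** Estimate $\mathbb E[fx]$ and $\mathbb E[f(I-xx^\top)]$ to Frobenius error $\epsilon^{12}/2$. Let $U$ be spanned by the first estimate and by the eigenvectors of the second whose eigenvalues exceed $\epsilon^{12}/2$ in magnitude. The matrix has Frobenius norm $O(1)$, so $\dim U=O(\epsilon^{-24})$.

Project all further examples onto $U$ and append one fresh Gaussian coordinate. The new rule is log-concave by Fact 9, and it is even if $f$ is. By Lemma 17, a bias of $2\epsilon$ becomes a bias of at least $\epsilon$. So from now on the dimension is $\mathrm{poly}(1/\epsilon)$, and either $f$ is even or $F_f(u)\ge\epsilon$ for some $u$.

**Frames and cells.** Partition $[-R,R]$ into equal intervals of length between $\epsilon^2/2$ and $\epsilon^2$, and add the two remaining half-lines. A *frame* is an orthonormal list of vectors, and $V$ denotes its span. Applying the partition to each coordinate of the frame divides $V$ into *cells*. If $C$ is a cell, then so is $-C$, up to boundaries.

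Write $\mathbb E_C$ for the average over cells with Gaussian weights. For each cell define
$$f_C(x_\perp)=\mathbb E[f(x)\mid x_V\in C,\ x_\perp],\qquad T^C_j=T_j(f_C),$$
where $x_\perp\in V^\perp$. Each $f_C$ is log-concave by Fact 9.

**One trial.** All estimates below use fresh examples and have Frobenius error at most $\tau/10$. Start with the frame of those eigenvectors of the estimate of $\mathbb E[f(I-xx^\top)]$ whose eigenvalues exceed $k^{-1/2}$ in magnitude. Then perform $\lceil14L\rceil+1$ rounds of the following steps.

1. While the estimate of $\mathbb E_C[T_1^C(T_1^C)^\top]$ has an eigenvalue of at least $2/k$, append a corresponding unit eigenvector to the frame.
2. If $\|\hat T^C_j-(-1)^j\hat T_j^{-C}\|_F\ge\tau/2$ for some cell $C$ and some $0\le j\le k$, report "unfair".
3. Choose a cell $C$ and an integer $j\in(k_0,k]$ uniformly at random. Draw Gaussian vectors $g_l\in V^\perp$. If $\hat T^C_j(g_1,\dots,g_{j-1},\cdot)\neq0$, normalize this vector and append it to the frame.

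The tester runs $\exp(O(kL^2))$ trials. It reports "fair" if no trial reports "unfair".

**Running time.** The initial frame has $O(k)$ vectors, and Step 3 adds $O(L)$. To count the vectors added in Step 1, consider the energy $\mathbb E_C[(\mathbb Ef_C)^2]\in[0,1]$, which never decreases as the frame grows.

For a unit $v\perp V$, let $m_C(s)=\mathbb E[f_C\mid\langle v,x\rangle=s]$, and let $\bar m_C$ be $m_C$ averaged over each interval of the partition. Appending $v$ increases the energy by $\mathbb E_C\mathrm{Var}(\bar m_C)$. Moreover,
$$\mathrm{Var}(\bar m_C)^{1/2}\ge|\mathbb E[\bar m_C(s)s]|\ge|\langle T^C_1,v\rangle|-O(\epsilon^2).$$
So each vector appended in Step 1 adds at least $1/(2k)$ to the energy, and frames have $O(k)$ vectors.

Consequently, there are $\exp(O(kL))$ cells, each of mass $\exp(-O(kL))$, and each tensor has $\exp(O(kL))$ entries. By Chebyshev's inequality, $\exp(O(kL^2))$ examples make all estimates in all trials accurate with probability $0.99$. We assume this from now on. The stated time bound follows.

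**If $f$ is even,** then $T_j^C=(-1)^jT_j^{-C}$, so Step 2 never reports.

**If $F_f(u)\ge\epsilon$,** consider a round in which Step 2 does not report. Then
$$\|T^C_j-(-1)^jT^{-C}_j\|_F\le\tau\quad\text{for all }C\text{ and all }j\le k.\tag{6}$$
Write $u=u_V+\theta v$, with $\theta\ge0$ and $v\perp V$ a unit vector. We claim that $\theta>\epsilon^2$, and that
$$|T_j^C(v,\dots,v)|>\tau\quad\text{for some }C\text{ and some }j\in(k_0,k].\tag{7}$$

Choose points $c_C\in C$ with $c_{-C}=-c_C$. The unbounded cells have total mass $O(k\epsilon^2)$, and the bounded cells have diameter $O(\sqrt k\,\epsilon^2)$. So replacing $\langle u_V,x\rangle$ by $\langle u_V,c_C\rangle$ changes $\mathrm{sgn}\langle u,x\rangle$ with probability $o(\epsilon)$. Pairing $C$ with $-C$ gives
$$F_f(u)=\tfrac12\,\mathbb E_C\,\mathbb E_s\big[(m_C(s)-m_{-C}(-s))\,\mathrm{sgn}(\langle u_V,c_C\rangle+\theta s)\big]+o(\epsilon).\tag{8}$$
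If $\theta\le\epsilon^2$, we may also drop the term $\theta s$, at cost $o(\epsilon)$. Then (6) with $j=0$ gives $F_f(u)=o(\epsilon)$, a contradiction. Hence $\theta>\epsilon^2$.

Now suppose that (7) fails. By (6), Proposition 16 applies to $m_C(s)$ and $m_{-C}(-s)$, with $P$ the Hermite truncation of $m_C$ at degree $k_0$. We bound the average weighted deficit using the inequality
$$\mathbb E[ms]^2/\mathbb Em\le2R\,|\mathbb E[ms]|+O(R\epsilon^2),$$
valid for any $m:\mathbb R\to[0,1]$. It is immediate if $|\mathbb E[ms]|\le2R\,\mathbb Em$. Otherwise at least half of $\mathbb E[ms]$ comes from $|s|>R$, and it follows from the Cauchy–Schwarz inequality.

The initial frame ensures $|\mathbb E[f(1-\langle v,x\rangle^2)]|\le2k^{-1/2}$, and Step 1 ensures $\mathbb E_C\langle T_1^C,v\rangle^2\le3/k$. So (2) gives $\mathbb E_C\Delta(m_C)=O(Rk^{-1/2})$. By (8),
$$F_f(u)\le O(L^{10.5}k^{-2})+o(\epsilon)=o(\epsilon),$$
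again a contradiction. This proves (7).

By (7) and Lemma 18, with probability $\exp(-O(kL))$, Step 3 appends a vector whose squared correlation with $v$ exceeds $1/4$. This multiplies $\theta^2$ by at most $3/4$, and no step increases $\theta$. After $\lceil14L\rceil$ such rounds, $\theta\le\epsilon^2$, and Step 2 must report. So each trial reports "unfair" with probability at least $\exp(-O(kL^2))$, which completes the proof. ∎

Lemma 17 also limits the additive part of Theorem 4. It shows that $F_f(u)$ depends only on $u_U$, up to $O(\epsilon^2)$. Searching a net of the span of $U$ and one further direction therefore gives $(1,\epsilon)$-approximations for Problem 1 on convex rules, in time $\mathrm{poly}(d)\exp(\mathrm{poly}(1/\epsilon))$.

## 6 Fairness Auditing Over General Halfspace Subgroups

*Proof of Theorem 6.* Let $p=\mathbb Ef$, which we may assume is positive, and let
$$\Lambda=\max\big\{\|\mathbb E[fx]\|,\ \|\mathbb E[f(I-xx^\top)]\|_{\mathrm{op}}\big\}.$$

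We first show that no halfspace has unfairness above $3\Lambda$. Fix $u$, let $m(s)=\mathbb E[f\mid\langle u,x\rangle=s]$, and let $b$ be the mean of $\mu_m$. Then $p|b|\le\Lambda$. If $|b|>1$, then $\mathrm{unf}_f(u,t)\le p\le\Lambda$. Otherwise, Lemma 10 and (2) give
$$\mathrm{unf}_f(u,t)=p\,|\mu_m\{s>t\}-\Phi(-t)|\le\Delta(m)+p|b|\le\Lambda+pb^2+p|b|\le3\Lambda.$$

Conversely, fix a unit vector $v$ and let $h(s)$ be $s$ or $1-s^2$. Then
$$\mathbb E[f\,h(\langle v,x\rangle)]=\int h'(t)\,\mathbb E[(f-p)\mathbf 1\{\langle v,x\rangle>t\}]\,dt.$$
The inner expectation is at most $\Phi(-|t|)$ in absolute value. Splitting the integral at $|t|=R$ gives
$$|\mathbb E[f\,h(\langle v,x\rangle)]|\le8L\sup_t\mathrm{unf}_f(v,t)+O(\epsilon^2).$$

The algorithm estimates the two moments to error $\epsilon^2$. It takes $v$ to be the direction of the estimated vector or the top singular vector of the estimated matrix, whichever has the larger norm. Then $\sup_t\mathrm{unf}_f(v,t)\ge(\Lambda-O(\epsilon^2))/(8L)$. By uniform convergence for thresholds, $O(\epsilon^{-2})$ fresh examples suffice to choose $t$ within $\epsilon/2$ of this supremum. ∎

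A ball illustrates the separation. Its curvature makes it unfair to general halfspaces, by more than any ripple that the curvature can hide. Homogeneous halfspaces do not see the ball at all, so the ripple is all that they can find.

## 7 Future Work

The exponent $2$ is optimal for fairness testing, but we have not determined the optimal exponent for the additive tasks of Problem 1 on convex rules. These may be harder than testing, because one must also optimize over the asymmetry that is visible. It is also open whether the logarithmic factor in Theorem 6 can be replaced by a constant. Finally, the same questions can be asked for monotone rules.

## References

- [BKS15] B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC 2015.
- [BL76] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
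- [CF20] T. Courtade, M. Fathi. Stability of the Bakry–Émery theorem on $\mathbb R^n$. J. Funct. Anal., 2020.
- [DIKZ25] I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. 2025.
- [DKR23] I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. arXiv:2302.06512.
- [DNS23] A. De, S. Nadimpalli, R. Servedio. Testing convex truncation. SODA 2023.
- [DS21] A. De, R. Servedio. Weak learning convex sets under normal distributions. COLT 2021.
- [Gro96] H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics.* Cambridge University Press, 1996.
- [HHJ24] D. Hsu, J. Huang, B. Juba. Distribution-specific auditing for subgroup fairness. FORC 2024.
- [HJ26] J. Huang, B. Juba. Near-optimal cryptographic hardness of learning with homogeneous halfspaces under Gaussian marginals. arXiv:2604.26446.
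- [KNRW18] M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering. ICML 2018.
- [KOS08] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS 2008.
- [MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.
- [Pré73] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math., 1973.
- [TV26] S. Tikhonov, A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594.
- [Vem10] S. Vempala. Learning convex concepts from Gaussian distributions with PCA. FOCS 2010.

## Appendix: Omitted Proofs

*Proof of Lemma 10.* By smoothing as in Proposition 16 and letting $\nu\to0$, we may assume that $m$ is smooth and positive. Let $p$ be the density of $\mu_m$ and let $\psi=-m'/m$, so that $p'=-(\psi+s)p$. Define the Stein kernel
$$\chi(s)=\frac1{p(s)}\int_s^\infty(r-b)p(r)\,dr.$$
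It satisfies $\mathbb E_{\mu_m}[(s-b)g]=\mathbb E_{\mu_m}[\chi g']$ for Lipschitz $g$. In particular, $\mathbb E_{\mu_m}[1-\chi]=\delta(m)$. Also,
$$p(s)(1-\chi(s))=\int_s^\infty(\psi+b)\,p\ge0,$$
because $\psi+b$ is nondecreasing and has mean zero under $\mu_m$.

Stein's equation $g'-(s-b)g=\mathbf 1\{s>t\}-\Phi(b-t)$ has a solution with $|g'|\le1$. Taking expectations, the difference in the lemma equals $\mathbb E_{\mu_m}[(1-\chi)g']$, which is at most $\delta(m)$ in absolute value. ∎

*Proof of Lemma 17.* We use the approximate integration by parts of [CF20]. Let $p=\mathbb Ef$. The claim is trivial if $p\le\epsilon^2$. Otherwise, by (2), the variable $s=\langle v,x\rangle$ under $\mu_f$ has mean at most $\epsilon^{12}/p$ in magnitude and deficit $\delta\le2\epsilon^{12}/p$.

By Fact 9, the bilinear form $\mathbb E_{\mu_f}\langle\nabla g,\nabla h\rangle-\mathrm{Cov}_{\mu_f}(g,h)$ is positive semidefinite. The Cauchy–Schwarz inequality with $h=s$ gives
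$$p\,|\mathbb E_{\mu_f}[\partial_vg-sg]|\le p\sqrt\delta\,\sup\|\nabla g\|+\epsilon^{12}\sup|g|\le2\epsilon^6\big(\sup\|\nabla g\|+\sup|g|\big).\tag{9}$$

Let $S:\mathbb R\to[-1,1]$ be smooth and equal to $\mathrm{sgn}$ outside $[-\epsilon^2,\epsilon^2]$, with $|S'|,|S''|=O(\epsilon^{-4})$. For $a\in[0,\pi/2]$, let
$$X_a=\langle u_U,x\rangle+\theta(s\cos a+\xi\sin a).$$
Each $X_a$ is standard normal under the Gaussian measure, so replacing $\mathrm{sgn}$ by $S$ costs $O(\epsilon^2)$. Put $g=S'(X_a)$. Integrating by parts in $\xi$ gives
$$\frac{d}{da}\,\mathbb E[f\,S(X_a)]=p\,\theta\sin a\cdot\mathbb E_\xi\,\mathbb E_{\mu_f}[\partial_vg-sg],$$
which is $O(\epsilon^2)$ by (9). Integrating over $a$ proves the lemma. ∎

*Proof of Lemma 18.* Let $M=I+2vv^\top$, which equals $\mathbb E[\langle g,v\rangle^2gg^\top]$ for a standard Gaussian $g$. Let
$$A_i=\langle T,(M^{\otimes i}\otimes I^{\otimes(j-i)})T\rangle.$$
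This sequence is nondecreasing, and $\tau^2/4\le A_0\le4$. Since $M\succeq3vv^\top$ and $j>100L$, we have $A_j\ge3^j\tau^2/4\ge2^jA_0$. So $A_{i+1}\ge2A_i$ for some $i<j$.

Put $Y=\prod_{l\le i}\langle g_l,v\rangle^2$. By the symmetry of $T$,
$$\mathbb E[Y\|w\|^2]=A_i,\qquad\mathbb E[Y\langle w,v\rangle^2]=\frac{A_{i+1}-A_i}2\ge\frac{A_i}2.$$
Hence $X=Y(\langle w,v\rangle^2-\|w\|^2/4)$ has mean at least $A_i/4\ge\tau^2/16$. By Gaussian hypercontractivity,
$$\mathbb EX^2\le(\mathbb EY^4\cdot\mathbb E\|w\|^8)^{1/2}\le2^{O(j)}.$$
The lemma follows from $\Pr\{X>0\}\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

**Lemma 19 (Fair Convex Rules Are Symmetric).** If $K$ is convex and $F_{\mathbf 1_K}\equiv0$, then $K=-K$ up to a null set.

*Proof.* We may assume that $K$ has positive measure. The origin is an interior point of $K$, since otherwise $K$ would lie in a closed homogeneous halfspace, whose normal would have nonzero bias.

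For $w\in\mathbb S^{d-1}$, let $B(w)=\Pr\{\|x\|w\in K\}$. The hypothesis says that the odd part of $B$ integrates to zero over every hemisphere. The hemispherical transform is injective on odd square-integrable functions, because its multipliers on odd spherical harmonics are nonzero (see [Gro96]). So $B$ is even almost everywhere. Since $B(w)$ is a strictly increasing function of $\sup\{r:rw\in K\}$, the radial function of $K$ is also even almost everywhere. ∎
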